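\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title[Ternary Cycles with Minimal Variance]{Ternary Cycles with Minimal Variance:\\ a Closed Formula and a Euclidean Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbols with prescribed multiplicities are to be placed around a cycle of length $N$ so that the distances between consecutive equal symbols have minimal variance. For two symbols a Euclidean algorithm is known to be optimal, because each symbol can be spread as evenly as if it were alone. For three symbols this is in general impossible. Here the ternary problem is solved for all multiplicities. The minimal variance is given by a closed formula, whose coefficients come from the extended Euclidean algorithm, and it is attained by a cycle in which the two less abundant symbols follow the binary Euclidean order. The minimum, and any requested entry of one fixed optimal cycle, are computed with $O(\log N)$ arithmetic operations. As a consequence, the minimal variance of ternary cycles depends only on the proportions of the symbols.
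\end{abstract}

\maketitle

\section{Introduction}

Let $N$ objects of several types be arranged around a circle. From each object one can count the steps to the next object of the same type, and the variance of these $N$ distances measures how irregular the arrangement is. The \emph{Cyclic Sequencing Problem} asks for an arrangement of least variance when the number of objects of each type is given. Types are represented by the symbols of an alphabet.

Ghezzi and Baldacci \cite{GB} prove that, for a binary alphabet, a sequencing procedure modeled on Euclid's algorithm minimizes variance. Their proof treats one symbol at a time. A symbol of multiplicity $m$ contributes least when all its distances are $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$, and the Euclidean cycle achieves this for both symbols at once. For larger alphabets they give a mixed integer quadratic program and a lower bound.

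The symbol-wise argument stops at two symbols. With multiplicities $3,2,1$, a symbol repeated every two steps would collide with a symbol repeated every three. One must then decide which symbols give way, and how often. The answer turns out to depend on arithmetic properties of the integers next to the mean distances.

The same minimization, up to normalization and an additive constant, is known in scheduling as the Response Time Variability Problem. Corominas, Kubiak and Moreno \cite{CKM} solve it for two symbols and prove it NP-hard in general. They also give a dynamic program whose running time, for a fixed alphabet, is polynomial in $N$, hence exponential in the number of digits of the input. The binary case is treated as well by Rom, Sidi and Tan \cite{RST}. For general alphabets, the branch and bound method of Garc\'ia-Villoria et al.\ \cite{GV} solves instances with up to about $55$ objects. We know of no earlier formula for three symbols with arbitrary multiplicities, and of no algorithm polynomial in $\log N$.

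Several neighboring problems have influenced this work. Binary Euclidean cycles are the Euclidean rhythms of Demaine et al.\ \cite{Demaine} and, up to rotation, the powers of Christoffel words \cite{BLRS}. Altman, Gaujal and Hordijk \cite{AGH} show that balanced words are optimal for a class of routing problems, but on three symbols such words exist only for special proportions. Anily, Glass and Hassin \cite{Anily} study a weighted quadratic cost for three machines, with the period and the multiplicities left free. Mairesse and Vuillon \cite{MV} show that heaps of two pieces admit balanced optimal schedules. The separated cycles of Section~\ref{sec:sep} can be viewed as such heaps, although their theorem is not used in our proofs.

\subsection{Contributions of this paper}

We extend the optimality theorem of \cite{GB} from two symbols to three, with arbitrary multiplicities $a\ge b\ge c\ge1$ and $N=a+b+c$. Alphabets of four or more symbols are not addressed.
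\begin{itemize}
\item We prove that the minimal variance is
\[
\frac1N\max_{P,Q}\Big\{(2P+2Q+1)N-(P^2+P-2)b-(Q^2+Q-2)c+2\Lambda_{P,Q}\Big\}-9.
\]
Here $P\in\{\lfloor N/b\rfloor,\lfloor N/b\rfloor+1\}$ with $P\ge3$, and $Q\in\{\lfloor N/c\rfloor,\lfloor N/c\rfloor+1\}$. The term $\Lambda_{P,Q}$ is the largest of four explicit linear forms in $b$ and $c$; see Definition~\ref{def:critical}.
\item We prove that some optimal cycle becomes the binary Euclidean cycle when its most abundant symbol is deleted.
\item We give the Ternary Sequencing Algorithm (TSA), which returns any requested entry of such a cycle in $O(\log N)$ operations, and the whole cycle in $O(N)$ operations.
\end{itemize}

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:sep} proves a lower bound for all cycles. Section~\ref{sec:min} studies the cycles that follow the Euclidean order, by means of a convex program and its dual. The algorithm is described in Section~\ref{sec:alg}. In Section~\ref{sec:opt} the dual is shown to have an optimal solution with only two levels, and the main theorem follows. Section~\ref{sec:app} gives applications.

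\section{Notation and definitions}\label{sec:not}

We write $\mathbb N_0:=\{0,1,2,\ldots\}$ and $t^+:=\max(t,0)$. An \emph{operation} is an arithmetic operation or a comparison on integers of $O(\log N)$ bits.

The symbols $\sA,\sB,\sC$ have multiplicities $a\ge b\ge c\ge1$. An \emph{admissible cycle} is a map $W:\mathbb Z/N\mathbb Z\to\{\sA,\sB,\sC\}$ with these multiplicities. The \emph{distance} $\Delta_j$ is the least $t\ge1$ with $W_{j+t}=W_j$. The distances of each symbol add up to $N$; this is the round trip lemma of \cite{GB}. Hence the mean distance is $3$, and the variance is
\[
\sigma^2(W):=\frac1N\sum_j(\Delta_j-3)^2=\frac{S(W)}N-9,\qquad\text{where }S(W):=\sum_j\Delta_j^2.
\]

Put $T(\lambda):=\lambda(\lambda+1)/2$. Let $\theta$ be the function on $\mathbb R$ that equals $t(t-1)/2$ at integers and is linear between consecutive integers. It is convex, and for every integer $\lambda$
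\begin{equation}\label{eq:theta}
\theta(t)\ge\lambda t-T(\lambda),\qquad\text{with equality iff }\lambda\le t\le\lambda+1.
\end{equation}

\begin{definition}
A \emph{contact} is a pair of consecutive positions neither of which carries $\sA$. Let $\chi(W)$ be the number of contacts, and let
\[
H(W):=\chi(W)+\sum_{j:\,W_j\ne\sA}\theta(\Delta_j).
\]
\end{definition}

\begin{lemma}\label{lem:reduce}
Every admissible cycle satisfies $S(W)\ge5N-2a+2H(W)$. Equality holds if $\sA$ occurs among any three consecutive positions.
\end{lemma}

\begin{proof}
For $\sB$ and $\sC$ use $\Delta^2=2\theta(\Delta)+\Delta$. For $\sA$ use
\[
\Delta^2=3\Delta-2+(\Delta-1)(\Delta-2)\ge3\Delta-2+2(\Delta-2)^+,
\]
which is an equality for $\Delta\in\{1,2,3\}$. The sum of $(\Delta-2)^+$ over the instances of $\sA$ is $\chi(W)$. Adding up and applying the round trip lemma gives the claim.
\end{proof}

\begin{definition}\label{def:critical}
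Let $P,Q\ge3$ be integers. The \emph{critical pair} of $(P,Q)$ is the nonzero pair $(U,V)\in\mathbb N_0^2$ with the least $V$ such that
\[
k:=UP-VQ\in\{0,1,2,3\}.
\]
In terms of this pair, let
\[
\Gamma_{P,Q}(b,c):=Pb+(4-k)(Uc-Vb)^+.
\]
Finally, let
\begin{align*}
\Lambda_{P,Q}&:=\max\{\Gamma_{P,Q}(b,c),\ \Gamma_{Q,P}(c,b)\},\\
F_{P,Q}&:=(P+Q-1)N-bT(P)-cT(Q)+\Lambda_{P,Q}.
\end{align*}
\end{definition}

The critical pair exists, since $(Q,P)$ is a candidate. For $P=3$ it is $(1,0)$, with $k=3$. For $P\ge4$, $V$ is the least positive integer such that $-VQ$ is congruent to $0$, $1$, $2$ or $3$ modulo $P$, and $V$ determines $U$. In both cases $\gcd(U,V)=1$. The pair is found by solving $UP-VQ=k$, for each of the four values of $k$, with the extended Euclidean algorithm.

\section{Separated cycles and the separation lemma}\label{sec:sep}

Call a cycle \emph{$(P,Q)$-separated} if it has no contacts, all distances of $\sB$ are at least $P$, and all distances of $\sC$ are at least $Q$.

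\begin{lemma}[Separation lemma]\label{lem:sep}
Let $P,Q\ge3$. A $(P,Q)$-separated cycle with $b$ instances of $\sB$, $c$ instances of $\sC$ and any number of instances of $\sA$ has length $L\ge\Lambda_{P,Q}$.
\end{lemma}

\begin{proof}
We do not use $b\ge c$, so by symmetry it suffices to prove $L\ge\Gamma_{P,Q}(b,c)$. Let first $P=3$. Two consecutive instances of $\sB$ that enclose $r$ instances of $\sC$ are at least $\max(3,2r+2)\ge3+r$ steps apart. Thus $L\ge3b+c$, as required.

Let now $P\ge4$, let $U,V,k$ be as in Definition~\ref{def:critical}, and put $\kappa:=4-k$. For integer $t$ define
\[
\Phi(t):=\sum_{s=1}^{V}\ \sum_{h=k-1}^{2}\Big\lfloor\frac{t-sQ-h}{P}\Big\rfloor .
\]
The $\kappa V$ numbers $sQ+h$ are distinct modulo $P$. Otherwise $iQ\equiv\tau$ for some $0<i<V$ and $|\tau|\le3-k$. If $\tau\le0$, then $-iQ\equiv-\tau\in[0,3]$. If $\tau>0$, then $-(V-i)Q\equiv k+\tau\in[0,3]$. Both cases contradict the minimality of $V$. It follows that
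\begin{equation}\label{eq:phi1}
0\le\Phi(t)-\Phi(t-1)\le1,\qquad\Phi(t+P)=\Phi(t)+\kappa V.
\end{equation}
Telescoping in $s$ and using $VQ=UP-k$, we get
\[
\Phi(t+Q)-\Phi(t)=\kappa U+\sum_{h=k-1}^2\Big(\Big\lfloor\frac{t-h}P\Big\rfloor-\Big\lfloor\frac{t-(h-k)}P\Big\rfloor\Big).
\]
Both $h$ and $h-k$ lie in $[-1,2]$. Therefore
\begin{equation}\label{eq:phi2}
\Phi(t+Q)=\Phi(t)+\kappa U\qquad\text{whenever }2\le (t\bmod P)\le P-2.
\end{equation}

Unroll the cycle on $\mathbb Z$. Let $x_i$ and $y_j$ be the increasing sequences of positions of $\sB$ and $\sC$, so that $x_{i+b}=x_i+L$ and $y_{j+c}=y_j+L$. For $x_i<y_j<x_{i+1}$ put
\[
\varphi_j:=iP+\min(y_j-x_i,\,P-2).
\]
Then $2\le(\varphi_j\bmod P)\le P-2$ and $\varphi_{j+c}=\varphi_j+Pb$. The number
\[
y_j-\varphi_j=x_i-iP+(y_j-x_i-P+2)^+
\]
lies between $x_i-iP$ and $x_{i+1}-(i+1)P$, because $y_j\le x_{i+1}-2$ and $x_{i+1}-x_i\ge P$. Since $x_i-iP$ is nondecreasing in $i$, it follows that $y_j-\varphi_j$ is nondecreasing in $j$. Its increments $w_j\ge0$ add up to $L-Pb$ over a period, and $\varphi_{j+1}\ge\varphi_j+Q-w_j$. By \eqref{eq:phi1} and \eqref{eq:phi2},
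\[
\Phi(\varphi_{j+1})\ge\Phi(\varphi_j)+\kappa U-w_j.
\]
Summing over a period gives $\kappa Vb\ge\kappa Uc-(L-Pb)$. As also $L\ge Pb$, the lemma follows.
\end{proof}

\begin{corollary}\label{cor:lower}
$H(W)\ge F_{P,Q}$ for every admissible cycle $W$ and all $P,Q\ge3$.
\end{corollary}

\begin{proof}
Insert $(P-\Delta_j)^+$ new instances of $\sA$ after each $\sB$, insert $(Q-\Delta_j)^+$ after each $\sC$, and insert one more in each contact of $W$. Let $I$ be the total number inserted. The new cycle is $(P,Q)$-separated, so $N+I\ge\Lambda_{P,Q}$.

Inequality \eqref{eq:theta}, for $\lambda=P$ and $\lambda=P-1$, gives $\theta(\Delta)\ge P\Delta-T(P)+(P-\Delta)^+$. The same holds with $Q$ in place of $P$. Hence
\[
H(W)\ge(P+Q)N-bT(P)-cT(Q)+I\ge F_{P,Q}.\qedhere
\]
\end{proof}

\section{The minimality problem along the Euclidean order}\label{sec:min}

To match the lower bound we prescribe the relative order of $\sB$ and $\sC$. Let
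\[
n_j:=\lfloor jb/c\rfloor-\lfloor(j-1)b/c\rfloor\ge1\qquad(j\in\mathbb Z),
\]
a sequence of period $c$. The \emph{Euclidean order} is the cyclic word $\sC\sB^{n_1}\sC\sB^{n_2}\cdots\sC\sB^{n_c}$, and the factor $\sB^{n_j}$ is its $j$th \emph{run}. Clearly
\begin{equation}\label{eq:balance}
|\,n_{j+1}+\cdots+n_{j+V}-Vb/c\,|<1\qquad(V\ge0).
\end{equation}

A \emph{placement} assigns real positions to the letters of the periodically repeated Euclidean order, in such a way that a shift by one period adds $N$. Let $u_j$ and $v_j$ be the positions of the first and last letter of run $j$, and let $y_j$ be the position of the $\sC$ before it. To each $j$ we attach the following arcs:
\begin{itemize}
\item the \emph{$\sC$-arc} $y_j\to y_{j+1}$;
\item the $n_j-1$ \emph{inner arcs}, which join consecutive letters of run $j$;
\item the \emph{outer arc} $v_{j-1}\to u_j$;
\item the two \emph{links} $v_{j-1}\to y_j$ and $y_j\to u_j$.
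\end{itemize}
Inner and outer arcs are the \emph{$\sB$-arcs}. The length of an arc is the position of its head minus that of its tail. A $\sB$-arc or $\sC$-arc of length $t$ costs $\theta(t)$. A link is required to have length $t\ge1$, and it costs $(2-t)^+$. The \emph{cost} of a placement is the sum over one period.

Put $g(0):=0$ and $g(f):=f+1$ for $f\ge1$. For $f\in\mathbb N_0$ and $t\ge1$,
\begin{equation}\label{eq:link}
(2-t)^+\ge g(f)-ft.
\end{equation}
Equality means $t\ge2$ if $f=0$, it means $1\le t\le2$ if $f=1$, and it means $t=1$ if $f\ge2$.

\begin{definition}
A \emph{labeling} consists of an integer $K$ and integer sequences $\lambda_j,\nu_j$ of period $c$ with $\nu_j\ge\max(\lambda_{j-1},\lambda_j)$. Its \emph{value} is
\begin{equation}\label{eq:D}
\begin{split}
D:=KN+\sum_{j=1}^c\big[\,&g(\nu_j-\lambda_{j-1})+g(\nu_j-\lambda_j)-T(\nu_j)\\
&-(n_j-1)T(\lambda_j)-T(K-\lambda_j)\,\big].
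\end{split}
\end{equation}
It gives the \emph{slope} $K-\lambda_j$ to the $j$th $\sC$-arc, $\lambda_j$ to the inner arcs of run $j$, and $\nu_j$ to the $j$th outer arc. The links $v_{j-1}\to y_j$ and $y_j\to u_j$ get the slope $-f$, with $f=\nu_j-\lambda_{j-1}$ and $f=\nu_j-\lambda_j$ respectively. A placement is \emph{tight} for the labeling if, with these slopes, \eqref{eq:theta} or \eqref{eq:link} is an equality on every arc. A labeling of maximal value is \emph{optimal}.
\end{definition}

The next lemma is an instance of the classical duality between potentials and flows in networks \cite{Rock}.

\begin{lemma}\label{lem:dual}
The cost of any placement is at least the value of any labeling, with equality iff the placement is tight. Optimal labelings exist, and each of them has a tight placement with integer positions.
\end{lemma}

\begin{proof}
An outer arc is as long as its two links together. The $j$th $\sC$-arc is as long as the inner arcs of run $j$ and the two adjacent links together. Hence the sum of slope times length over a period is $\sum_jK(y_{j+1}-y_j)=KN$. Adding \eqref{eq:theta} and \eqref{eq:link} over all arcs proves the first assertion.

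The cost is convex and piecewise linear. It attains its minimum, since placements exist and $\theta(t)\to\infty$ as $|t|\to\infty$. At a minimum, the optimality conditions of linear programming give a subgradient of each arc cost such that these numbers form a circulation on the $b+c$ letters of a period. Each subdifferential is an interval with integer or infinite endpoints. By the integrality theorem for circulations, the subgradients can be chosen to be integers.

Let $\nu_j$ be the flow on the $j$th outer arc, and let $\lambda_j$ be the total flow entering $u_j$. Conservation along run $j$ shows that its inner arcs carry $\lambda_j$, and that the link $v_j\to y_{j+1}$ carries $\lambda_j-\nu_{j+1}$. Flows on links are nonpositive, so $\nu_j\ge\max(\lambda_{j-1},\lambda_j)$. Conservation at the letters $\sC$ shows that $\lambda_j$ plus the flow on the $j$th $\sC$-arc is a constant $K$. We have obtained a labeling for which the minimizing placement is tight.

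Thus the maximal value equals the minimal cost, and the same placement is tight for every optimal labeling. Tightness is a system of integer bounds on differences of positions, so it survives when all positions are rounded down.
\end{proof}

\begin{definition}
For $P,Q\ge3$, a \emph{$(P,Q)$-labeling} is a labeling with $K=P+Q-1$ and all $\lambda_j,\nu_j\in\{P-1,P\}$.
\end{definition}

\begin{lemma}\label{lem:cycle}
Let an integer placement be tight for a $(P,Q)$-labeling of value $D$. Filling the free positions with $\sA$ gives an admissible cycle $W$ with $H(W)=D$ and $S(W)=5N-2a+2D$.
\end{lemma}

\begin{proof}
Inner arcs have length at least $P-1\ge2$, and links at least $1$. So the positions increase strictly, $W$ is admissible, and its contacts are the links of length $1$. Hence $H(W)$ is the cost of the placement, which is $D$.

Three consecutive positions without $\sA$ would come from two consecutive links of length $1$, both with $f=1$. These span either an outer arc of slope $P$ or a $\sC$-arc of slope $Q$. Such an arc has length at least $3$, a contradiction. Lemma~\ref{lem:reduce} now gives $S(W)$.
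\end{proof}

\section{The Ternary Sequencing Algorithm (TSA)}\label{sec:alg}

The algorithm first finds a best $(P,Q)$-labeling and then a tight placement for it. We begin with an example.

\begin{example}\label{ex}
Let $(a,b,c)=(23,7,5)$, so that $N=35$ and $(n_1,\ldots,n_5)=(1,1,2,1,2)$. The $(5,7)$-labeling with $\lambda=(5,5,4,5,4)$ and all $\nu_j=5$ has value $179$. A tight placement gives
\[
W=(\sC\sA^2\sB\sA^2)(\sC\sA^2\sB\sA^3)(\sC\sA\sB\sA^3\sB\sA)(\sC\sA^2\sB\sA^2)(\sC\sA\sB\sA^3\sB\sA).
\]
The distances of $\sB$ are $6,6,4,5,5,4,5$, those of $\sC$ are $6,7,8,6,8$, and $S(W)=487$. Table~\ref{tab} shows that $F_{5,7}=179$, so $W$ is optimal by Lemma~\ref{lem:reduce} and Corollary~\ref{cor:lower}. Optimizing each symbol separately would only give the bound $S\ge479$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
$(P,Q)$&$(U,V;k)$ of $(P,Q)$&$\Gamma_{P,Q}(b,c)$&$(U,V;k)$ of $(Q,P)$&$\Gamma_{Q,P}(c,b)$&$F_{P,Q}$\\
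\hline
$(5,7)$&$(2,1;3)$&38&$(1,1;2)$&39&179\\
$(5,8)$&$(2,1;2)$&41&$(1,1;3)$&42&177\\
$(6,7)$&$(4,3;3)$&42&$(1,1;1)$&41&175\\
$(6,8)$&$(3,2;2)$&44&$(1,1;2)$&44&172\\
\hline
\end{tabular}
\medskip
\caption{The four lower bounds for $(a,b,c)=(23,7,5)$.}\label{tab}
\end{table}

In general the TSA has four stages.

\smallskip\noindent\textbf{1. Euclidean recursion.}
Let $\omega(s,t;X,Y)$ be the product of $s+t$ factors in which the $j$th factor is $Y$ if $\lfloor jt/(s+t)\rfloor>\lfloor(j-1)t/(s+t)\rfloor$, and is $X$ otherwise. The word $n_1\cdots n_c$ has this form, with the letters $X=\lfloor b/c\rfloor$ and $Y=\lfloor b/c\rfloor+1$, and with $t=b\bmod c$ and $s=c-t$. The standard recursion for Christoffel words \cite[Part I]{BLRS} reads
\[
\omega(s,t;X,Y)=\begin{cases}\omega(s-t,t;X,XY)&\text{if }s\ge t,\\ \omega(s,t-s;XY,Y)&\text{if }t\ge s,\end{cases}
\]
and it ends with $X^s$ or $Y^t$. As in \cite{GB}, group the subtractions into divisions. Form all powers by repeated squaring. This produces $n_1\cdots n_c$ from single letters through a list of \emph{rules} $Z=XY$, where $X$ and $Y$ are letters or earlier words.

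\smallskip\noindent\textbf{2. Labeling.}
Consider each of the at most nine pairs with
\begin{equation}\label{eq:nine}
P,Q\ge3,\qquad|P-N/b|\le1,\qquad|Q-N/c|\le1.
\end{equation}
The $j$th summand of \eqref{eq:D} depends only on $\lambda_{j-1},\nu_j,n_j,\lambda_j$. For a word $Z$ and $s,t\in\{P-1,P\}$, let $Z^{st}$ be $Z$ with a best choice of labels in $\{P-1,P\}$, given that the preceding $\lambda$ is $s$ and the last $\lambda$ is $t$. For a single letter only $\nu$ has to be chosen. For a rule $Z=XY$, take $Z^{st}=X^{sr}Y^{rt}$ with the better of the two values of $r$. For the full word impose $s=t$. Keep the best labeling over all pairs \eqref{eq:nine}, and the labeled rules that it uses.

\smallskip\noindent\textbf{3. Elimination.}
Tightness of the arcs attached to $j$ is a system of integer bounds on the differences of $v_{j-1},y_j,u_j,v_j,y_{j+1}$, and this system depends only on the labeled letter. The inner arcs enter through
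\[
(n_j-1)\lambda_j\le v_j-u_j\le(n_j-1)(\lambda_j+1).
\]
Eliminate $u_j$ by comparing each of its lower bounds with each of its upper bounds. This leaves a system on the \emph{entry pair} $(v_{j-1},y_j)$ and the \emph{exit pair} $(v_j,y_{j+1})$. For each labeled rule, identify the exit pair of the first factor with the entry pair of the second, and eliminate these two variables. Keep only the strongest bound on each difference.

\smallskip\noindent\textbf{4. Back substitution.}
Solve the system of the full word with $y_1=0$ and $(v_c,y_{c+1})=(v_0+N,N)$. Descend through the rules and restore the eliminated variables, always choosing the least feasible integer. Within a run put the longer inner arcs first. Fill the free positions with $\sA$.

\begin{lemma}\label{lem:alg}
Suppose that the labeling kept in Stage 2 is optimal, with value $D$. Then the TSA defines an admissible cycle $W$ with $H(W)=D$ and $S(W)=5N-2a+2D$. It computes any requested entry of $W$ in $O(\log N)$ operations, and all of $W$ in $O(N)$ operations.
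\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dual} the tightness system has an integer solution. Elimination is exact over the integers, because a nonempty interval with integer endpoints contains an integer. So Stage 4 yields a tight integer placement, and Lemma~\ref{lem:cycle} applies.

Euclid's algorithm makes $O(\log N)$ divisions. The product of its nonzero quotients and of the final exponent is at most $c$. Hence there are $O(\log N)$ rules. Stages 2 and 3 take $O(1)$ operations per rule, as each system has at most six variables. Each retained bound is the length of a shortest path in the graph of the original bounds, so it has $O(\log N)$ bits.

The derivation tree has $2c-1$ nodes and depth $O(\log N)$, and Stage 4 takes $O(1)$ operations per node. To find the entry at a given position in $[0,N)$, follow a single branch, comparing the position with the value of $y$ restored at each node.
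\end{proof}

\section{Optimality for ternary cycles}\label{sec:opt}

Two facts remain to be shown: some $(P,Q)$-labeling is optimal, and its value is at most $F_{P,Q}$.

For given $K$ and $\lambda$, each $\nu_j$ can be optimized separately. Let
\[
J(s,t):=\max_{\nu\ge\max(s,t)}\big[g(\nu-s)+g(\nu-t)-T(\nu)\big].
\]
Passing from $\nu$ to $\nu+1$ changes the bracket by $1-\nu$, plus $1$ for each of $s,t$ that equals $\nu$. So the maximum is attained at $\nu=2$ if $s,t\le1$, and at $\nu=\max(3,s,t)$ otherwise. For $s\le t$ this gives
\begin{equation}\label{eq:J}
J(s,t)=J(t,s)=\begin{cases}3-s-t&\text{if }t\le1,\\ -s&\text{if }t=2,\\ g(t-s)-T(t)&\text{if }t\ge3.\end{cases}
\end{equation}
In the next two lemmas $\nu$ is always chosen in this way, so that
\[
D=KN+\sum_{j=1}^c\big[J(\lambda_{j-1},\lambda_j)-(n_j-1)T(\lambda_j)-T(K-\lambda_j)\big].
\]
We call $\lambda_j$ the \emph{label} of run $j$, and $-(n_j-1)T(\lambda_j)-T(K-\lambda_j)$ its \emph{run term}.

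\begin{lemma}\label{lem:two}
Some optimal labeling has all $\lambda_j\ge2$. If $a=b=c$, some $(3,3)$-labeling is optimal.
\end{lemma}

\begin{proof}
Put $r:=\lfloor2b/c\rfloor$, and consider first the length $N_0:=2b+c$, that is, the case $a=b$. In the word $(\sA\sB)^b$ insert a $\sC$ after the first $\lfloor2jb/c\rfloor$ letters, for each $0\le j<c$. This cycle follows the Euclidean order. Its inner arcs have length $2$, its outer arcs $3$, its links $1$ or $2$, and its $\sC$-arcs $r+1$ or $r+2$. It is therefore tight for the labeling $K=r+3$, $\lambda_j=2$, $\nu_j=3$, which is thus optimal for $N_0$. For $b=c$ this proves the second assertion.

The value of a labeling is an affine function of $N$ with slope $K$. So for $N>N_0$ no labeling with $K<r+3$ is optimal. In all cases, then, there is an optimal labeling with $K-2\ge r+1>2b/c$.

Suppose that its least label is $h\le1$. Take a maximal sequence of consecutive runs with label $h$, say $V$ runs with $n$ letters in all, and raise their labels by $1$. Each run term changes by $K-h-(n_j-1)(h+1)\ge K+1-2n_j$. By \eqref{eq:J}, each term $J$ between two raised runs drops by at most $3$, and each term $J$ at an end of the sequence drops by $1$.

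If all runs were raised, $D$ would grow by at least $c(K-2)-2b>0$, which is impossible. So the sequence has two ends, and $D$ changes by at least
\[
V(K+1)-2n-3(V-1)-2=V(K-2)-2n+1>-1,
\]
where we used $2n<2Vb/c+2$ from \eqref{eq:balance}. The change is an integer, so the labeling stays optimal. Repeating the step removes all labels below $2$.
\end{proof}

\begin{lemma}[Two-level lemma]\label{lem:flat}
For some pair $(P,Q)$ satisfying \eqref{eq:nine}, some $(P,Q)$-labeling is optimal.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:two} we may assume $N>3c$. Among the optimal labelings with all $\lambda_j\ge2$, choose one that minimizes first $\max\lambda-\min\lambda$, and then the number of runs with an extreme label. We claim that $\max\lambda-\min\lambda\le1$.

Suppose not, and write $M:=\max\lambda$ and $R:=\min\lambda+1$. Then $R\ge3$ and $d:=M-R\ge1$. Runs with label $M$ are \emph{top} runs, and runs with label $R-1$ are \emph{bottom} runs.

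\smallskip\noindent\emph{Step 1: two inequalities.}
A \emph{top block} is a maximal sequence of consecutive top runs. Let it have $V\ge1$ runs and $U-1$ letters, and lower its labels by $1$. Each run term changes by $(n_j-1)M-(K+1-M)$. Each of the $V-1$ interior terms $J$ grows by $M$. Each of the two end terms grows by at least $M-2$, with equality if the neighboring label is $M-1$. So $D$ changes by at least $x-4$, where
\[
x:=UM-V(K+1-M).
\]

A \emph{bottom block} is a maximal sequence of consecutive bottom runs if $R\ge4$, and is a single bottom run if $R=3$. Let it have $V'\ge1$ runs and $U'+1$ letters, and raise its labels by $1$. Each run term changes by $K+1-R-(n_j-1)R$, and each interior term $J$ drops by $R$. An end term drops by $1$ if the neighboring label exceeds $R$, and by $2$ otherwise. This includes a neighboring label $2$ when $R=3$, since $J(2,2)-J(2,3)=2$. So $D$ changes by $x'-4+\varepsilon$, where
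\[
x':=V'(K+1-R)-U'R
\]
and $\varepsilon$ is the number of ends at which the neighboring label exceeds $R$.

By the choice of the labeling, each of these moves strictly decreases $D$. Hence
\begin{equation}\label{eq:xx}
x\le3,\qquad x'\le3-\varepsilon.
\end{equation}

\smallskip\noindent\emph{Step 2: only one configuration survives.}
Take any top block and any bottom block. By \eqref{eq:balance}, $U/V>b/c>U'/V'$. Thus $U\ge V+1$ and $\delta:=UV'-U'V\ge1$. Eliminating $K$, we find
\begin{equation}\label{eq:elim}
\delta R+dV'(U+V)=V'x+Vx'\le3V'+Vx'\le3V'+3V.
\end{equation}
If $V'\ge2$, then $R\ge4$, and \eqref{eq:elim} gives $4+2V'(V-1)\le3V$. The left side is at least $4V$, so this is impossible. Hence $V'=1$.

Since $\delta R\ge3$, we now get $d(U+V)\le Vx'\le3V$. As $U+V>2V$, this forces $d=1$, $x'=3$ and $U\le2V$. Then $U'<U/V\le2$. The value $U'=0$ would give $\delta R=UR\ge3V+3$, contrary to \eqref{eq:elim}. So $U'=1$. Finally, $x'=3$ yields $K=2M$, and $\varepsilon=0$ by \eqref{eq:xx}.

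To summarize: $K=2M$ with $M\ge4$; the labels lie in $\{M-2,M-1,M\}$; and every bottom run has two letters and no top neighbor.

\smallskip\noindent\emph{Step 3: that configuration can be flattened.}
Lowering a single top run with $n_j\ge2$ would decrease its run term by at most $1$ and increase both adjacent terms $J$ by at least $2$. So every top run has one letter. Hence $1<b/c<2$, and all runs are \emph{short} ($n_j=1$) or \emph{long} ($n_j=2$).

The long runs have the indices $\lceil ic/(b-c)\rceil$, $i\in\mathbb Z$. They cut the cycle into $b-c$ possibly empty \emph{stretches} of short runs. The number $\ell$ of runs in a stretch takes at most two values, and these are consecutive.

Let $D_0$ be the value of the labeling with the same $K$ and all labels $M-1$. By Step 1, each bottom run contributes $4-x'=1$ to $D-D_0$, and each top block of $V$ runs contributes $4-x=V+4-M$. Assign half of the contribution of a bottom run to the stretch on either side.

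Consider a stretch with $\eta\in\{0,1,2\}$ ends at a bottom run. If it has no top run, it receives $\eta/2\le1$. Otherwise it has at most $\ell-\eta$ top runs. Since $4-M\le0$, it then receives at most $\eta/2+\ell-\eta+4-M$. Therefore
\begin{equation}\label{eq:stretch}
D-D_0\le\sum_{\text{stretches}}\max(1,\ \ell+4-M).
\end{equation}
The integers $\ell+4-M$ are either all at most $1$ or all at least $1$.

In the first case, start from the constant labeling and lower the long runs to $M-2$, one at a time. Each step decreases a run term by $3$ and, by \eqref{eq:J}, increases two terms $J$ by at least $2$ each. The total gain is at least $b-c$. In the second case all stretches are nonempty, and raising all short runs to $M$ gains $\sum(\ell+4-M)$.

In either case \eqref{eq:stretch} shows that the new labeling is optimal. Its labels are at least $2$ and differ by at most $1$. This contradicts our choice and proves the claim.

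\smallskip\noindent\emph{Step 4: conclusion.}
Put $P:=\max(3,\max\lambda)$ and $Q:=K+1-P$. All $\lambda_j$ and all $\nu_j=\max(3,\lambda_{j-1},\lambda_j)$ lie in $\{P-1,P\}$. In a tight placement, the $b$ lengths of $\sB$-arcs lie in $[P-1,P+1]$ and the $c$ lengths of $\sC$-arcs lie in $[Q-1,Q+1]$. Each family adds up to $N$, so $|P-N/b|\le1$ and $|Q-N/c|\le1$. Finally, $N>3c$ gives $Q\ge3$.
\end{proof}

We now fix $P,Q\ge3$ and bound the value of a $(P,Q)$-labeling. For $z=(z_1,z_2)$ and $w=(w_1,w_2)$ write
\[
\rho(z):=Pz_1-Qz_2,\qquad[z,w]:=z_1w_2-z_2w_1.
\]
For nonzero $z,w\in\mathbb N_0^2$, the sign of $[z,w]$ compares the ratios $z_1/z_2$ and $w_1/w_2$ in $[0,\infty]$, so such comparisons are transitive. Let $e$ be the critical pair of $(P,Q)$, and let $\bar e$ be the critical pair of $(Q,P)$ with its coordinates exchanged. With $m:=(b,c)$, Definition~\ref{def:critical} reads
\begin{equation}\label{eq:Lambda}
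\Lambda_{P,Q}=\max\big\{Pb+(4-\rho(e))[e,m]^+,\ \ Qc+(4+\rho(\bar e))[m,\bar e]^+\big\}.
\end{equation}

\begin{lemma}\label{lem:extreme}
Let $z\in\mathbb N_0^2$. If $\rho(z)\le3$, then $[e,z]\ge0$. If $\rho(z)\ge-3$, then $[z,\bar e]\ge0$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first assertion. Let $e=(U,V)$ and $k=\rho(e)$, so that $P[e,z]=kz_2-V\rho(z)$. Take a counterexample with least $z_2$. Then $V\rho(z)>kz_2\ge0$, so $V\ge1$ and $1\le\rho(z)\le3$. The minimality of $V$ gives $z_2\ge V$, and then $\rho(z)>k$. Thus $1\le\rho(z-e)\le3$ and $z-e\in\mathbb N_0^2$. Since $[e,z-e]=[e,z]$, this is a smaller counterexample.
\end{proof}

\begin{lemma}\label{lem:upper}
Every $(P,Q)$-labeling has value at most $F_{P,Q}$.
\end{lemma}

\begin{proof}
Write the value as $(P+Q-1)N-bT(P)-cT(Q)+E$. Then $E$ counts $P$ for each $\sB$-arc of slope $P-1$, counts $Q$ for each $\sC$-arc of slope $Q-1$, and counts $2$ for each link with $f=1$. We must show that $E\le\Lambda_{P,Q}$.

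Split the cyclic sequence $\nu_1,\lambda_1,\ldots,\nu_c,\lambda_c$ into maximal \emph{high} segments, of value $P$, and \emph{low} segments, of value $P-1$. Choose a $(P,Q)$-labeling with maximal $E$ and, subject to this, with the fewest segments. If the sequence is constant, then $E$ is $Pb$ or $Qc$, and we are done.

Otherwise high and low segments alternate. High ones begin and end with some $\nu$, and low ones with some $\lambda$. An entry $\nu_j$ accounts for one $\sB$-arc, and an entry $\lambda_j$ for $n_j-1$ $\sB$-arcs and one $\sC$-arc. Let $z^i\in\mathbb N_0^2$ list the numbers of $\sB$-arcs and $\sC$-arcs of the $i$th high segment, and let $w^i$ do the same for the next low segment. A segment that contains $V$ runs with $n$ letters in all has the vector $(n+1,V)$ if it is high, and $(n-1,V)$ if it is low. By \eqref{eq:balance},
\begin{equation}\label{eq:order}
[z^i,m]>0,\qquad[m,w^i]>0,\qquad\sum_i(z^i+w^i)=m.
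\end{equation}
Moreover,
\begin{equation}\label{eq:E}
E=\sum_i(Qz^i_2+Pw^i_1+4)=Pb+\sum_i\big(4-\rho(z^i)\big)=Qc+\sum_i\big(4+\rho(w^i)\big).
\end{equation}
Lowering a high segment changes $E$ by $\rho(z^i)-4$, and raising a low segment changes it by $-\rho(w^i)-4$. Both moves reduce the number of segments. Hence $\rho(z^i)\le3$ and $\rho(w^i)\ge-3$.

From here on we use only these bounds and \eqref{eq:Lambda}--\eqref{eq:E}. They are invariant when we exchange $P$ with $Q$, the two coordinates, and the $z^i$ with the $w^i$. So we may assume $Pb\ge Qc$. Then $[z^i,m]>0$ gives $\rho(z^i)\ge1$. By Lemma~\ref{lem:extreme} and \eqref{eq:order}, $[e,z^i]\ge0$ and $[e,w^i]\ge1$. If
\begin{equation}\label{eq:each}
4-\rho(z^i)\le(4-\rho(e))\big([e,z^i]+[e,w^i]\big)
\end{equation}
holds for all $i$, then summation gives $E\le Pb+(4-\rho(e))[e,m]\le\Lambda_{P,Q}$.

Suppose that \eqref{eq:each} fails for some $i$. Then $[e,z^i]\ne0$, for otherwise $z^i$ would be a positive multiple of the primitive vector $e$, and $\rho(z^i)\ge\rho(e)$. The left side of \eqref{eq:each} is at most $3$, so failure forces
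\[
\rho(e)=3,\qquad\rho(z^i)=1,\qquad[e,z^i]=[e,w^i]=1.
\]
Put $w:=w^i$. Then $e,w$ is a basis of $\mathbb Z^2$, and $z^i=w+te$ with $t=[z^i,w]\ge1$. Since $\rho(w)=1-3t\ge-3$, we have $z^i=e+w$ and $\rho(w)=-2$.

Write $\bar e=\xi e+\zeta w$. Lemma~\ref{lem:extreme} gives $-\xi=[w,\bar e]\ge0$ and $\zeta=[e,\bar e]\ge0$. Also $3\xi-2\zeta=\rho(\bar e)\ge-3$. As $\bar e$ is neither $0$ nor $-e$, it follows that $\bar e=w$.

Now let $h$ be any index, and write $z^h=\alpha e+\beta w$ and $w^h=\alpha'e+\beta'w$. From $\beta=[e,z^h]\ge0$ and $3\alpha-2\beta=\rho(z^h)\ge1$ we get $\alpha\ge1$. Further, $\alpha'=[w^h,\bar e]\ge0$ by Lemma~\ref{lem:extreme}, and $\beta'-\alpha'=[z^i,w^h]\ge1$ by \eqref{eq:order}. Therefore
\[
4+\rho(w^h)=4+3\alpha'-2\beta'\le2+\alpha'\le2(\alpha+\alpha')=2\,[z^h+w^h,\bar e].
\]
Summing over $h$ gives $E\le Qc+2[m,\bar e]$. This is at most $\Lambda_{P,Q}$, because $4+\rho(\bar e)=2$.
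\end{proof}

The two bounds can now be matched.

\begin{theorem}\label{th:main}
Let three symbols have multiplicities $a\ge b\ge c\ge1$, and put $N:=a+b+c$, $p:=\lfloor N/b\rfloor$ and $q:=\lfloor N/c\rfloor$.
\begin{enumerate}
\item The minimal variance of an admissible cycle is $S^*/N-9$, where
\begin{equation}\label{eq:main}
S^*=S^*(a,b,c):=5N-2a+2\max_{\substack{P\in\{p,p+1\},\ P\ge3\\ Q\in\{q,q+1\}}}F_{P,Q}.
\end{equation}
The maximum is unchanged if it is taken over all $P,Q\ge3$.
\item The cycle returned by the TSA has minimal variance, and its symbols $\sB$ and $\sC$ follow the Euclidean order.
\item The number $S^*$, and any requested entry of this cycle, are computed in $O(\log N)$ operations. The whole cycle is computed in $O(N)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flat}, the $(P,Q)$-labeling kept in Stage 2 is optimal. Let $D$ be its value, and let $W^*$ be the cycle of Lemma~\ref{lem:alg}. For any admissible $W$ and any $P',Q'\ge3$, Corollary~\ref{cor:lower} and Lemma~\ref{lem:upper} give
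\[
F_{P',Q'}\le H(W^*)=D\le F_{P,Q}\le H(W).
\]
Hence $D$ is the maximum of $F$ over all pairs, and this maximum is attained at a pair satisfying \eqref{eq:nine}. By Lemma~\ref{lem:reduce},
\[
S(W)\ge5N-2a+2D=S(W^*),
\]
so $W^*$ has minimal variance.

To pass from the pairs \eqref{eq:nine} to those in \eqref{eq:main}, apply what we have proved to the multiplicities $(ta+1,tb,tc)$, for an integer $t\ge2$. There $F_{P,Q}$ is replaced by $tF_{P,Q}+P+Q-1$. The mean distances of $\sB$ and $\sC$ lie in the open intervals $(p,p+1)$ and $(q,q+1)$, so \eqref{eq:nine} selects exactly the pairs in \eqref{eq:main}. Thus, for every fixed $P',Q'\ge3$,
\[
tF_{P',Q'}+P'+Q'-1\le t\max F_{P,Q}+p+q+1,
\]
with the maximum taken as in \eqref{eq:main}. Dividing by $t$ and letting $t\to\infty$ completes the proof of (1).

The operation counts follow from Lemma~\ref{lem:alg} and from the computation of at most eight critical pairs.
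\end{proof}

\section{Applications}\label{sec:app}

Consider a production line that makes three models with demands $a\ge b\ge c$. The response time variability of a sequence \cite{CKM} is the sum of the squared deviations of the distances of each model from their own mean. By the round trip lemma it equals $S(W)-N^2(1/a+1/b+1/c)$. Theorem~\ref{th:main} therefore solves the Response Time Variability Problem for three products. The minimum, and the model to be launched in any given slot, are found in time polynomial in the number of digits of the demands.

A planner may ask whether merging several identical periods into a longer one allows a more regular sequence. With three models it does not.

\begin{corollary}
For every integer $t\ge1$ one has $S^*(ta,tb,tc)=tS^*(a,b,c)$. Hence the minimal variance of ternary cycles depends only on the proportions $a:b:c$, and repeating an optimal cycle $t$ times gives an optimal cycle.
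\end{corollary}

\begin{proof}
Scaling leaves $p$, $q$ and the critical pairs unchanged, and multiplies every term of \eqref{eq:main} by $t$. Repeating a cycle $t$ times multiplies $S$ by $t$.
\end{proof}

For instance, Example~\ref{ex} shows that no cycle with proportions $23:7:5$, however long, has variance below $487/35-9=172/35$.

Finally, the formula tells exactly when the optimality condition of the binary theory \cite{GB} can still be met by three symbols.

\begin{corollary}
A ternary cycle in which each symbol of multiplicity $m$ has only the distances $\lfloor N/m\rfloor$ and $\lceil N/m\rceil$ exists if and only if
\[
S^*(a,b,c)=3N+2\big(a\,\theta(N/a)+b\,\theta(N/b)+c\,\theta(N/c)\big).
\]
This is decided in $O(\log N)$ operations, and when it holds the TSA returns such a cycle.
\end{corollary}

\begin{proof}
Apply \eqref{eq:theta} with $\lambda=\lfloor N/m\rfloor$. The squared distances of a symbol of multiplicity $m$ add up to at least $N+2m\,\theta(N/m)$, with equality exactly when the distances are as stated. Sum over the three symbols and use Theorem~\ref{th:main}.
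\end{proof}

\end{document}
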